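# Dependency Radius: The Least Correlation-Induced Leakage of Accurate Mechanisms for Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally private report on one attribute also reveals information about correlated attributes. Current methods bound this correlation-induced privacy leakage (CPL) over all $\varepsilon$-LDP mechanisms and lower $\varepsilon$ to compensate. We ask how small CPL can be if we keep both the budget and the accuracy, and change only the mechanism. The worst case is governed by total variation distance, but the best case turns out to be Euclidean. We define the *dependency radius* $\rho$ through an ellipsoid inscribed among the differences of the conditional distributions. For diffuse distributions, the least CPL at $c>1$ times the variance of optimized unary encoding is $(1+o(1))\sinh(\varepsilon/2)\rho/\sqrt c$. This is of order $b^{-1/2}$ for a continuous attribute cut into $b$ bins, while the worst case stays of order one. For arbitrary distributions, $\varepsilon\le1$ and fixed $c$, our bounds agree up to a factor $O(\sqrt{\ln a})$, where $a$ is the alphabet size of the protected attribute. We also determine the optimal order of the joint leakage of many high-entropy attributes.

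## I. Introduction

Surveys and telemetry systems collect records with many attributes. Under local differential privacy (LDP), users commonly randomize each attribute separately. Because attributes are dependent, the report on one of them also leaks information about the others.

Study [2] computes the largest such leakage, $\operatorname{CPL}^\star$, over all $\varepsilon$-LDP mechanisms. The Dependency Triad [1] bounds $\operatorname{CPL}^\star$ with three parameters and calibrates budgets accordingly, with high-cardinality attributes as a main application. Studies [3], [4] give related bounds in total variation distance. A data collector, however, chooses the mechanism, and need not choose the worst one.

**Problem Statement -** We study two questions.

- **P1 -** What is the *smallest* CPL of an $\varepsilon$-LDP mechanism that estimates frequencies as well as a standard protocol?
- **P2 -** Can this saving be kept when many dependent attributes are released together?

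**Motivation Example -** A survey records one of $b$ postcodes. Half of them lie in a sensitive region, and residents are spread evenly within each half. The postcode determines the region, so $\operatorname{CPL}^\star=\varepsilon$. Optimized unary encoding (OUE) [5] attains this value. We show that another $\varepsilon$-LDP mechanism, with nearly the same variance on every linear query, leaks only about $2\sinh(\varepsilon/2)/\sqrt b$. This is optimal. Reaching the same leakage by lowering the budget of OUE multiplies its variance by about $b$.

**Proposed Solution -** The covariance of OUE depends only on the first three moments of its noise. Its leakage depends on the most extreme noise vector that can occur. We preserve the moments and change the support.

**Our Contributions -**

- We bound the least CPL from both sides for every distribution (Theorem V.4). For diffuse distributions we determine it with the sharp constant (Theorem V.5).
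- We show that $n$ attributes of conditional min-entropy at least $\ln m$ can each keep the full budget and the exact covariance of OUE. For $\varepsilon\le1$ and polynomial sizes, their joint CPL is $O(\varepsilon n\sqrt{\ln m/m})$ whenever this quantity is small. This order is optimal (Theorems V.6 and V.7).
- The sum of pairwise leakages used in [1] does not bound joint leakage in general. We prove that it does for our mechanisms, up to a second-order term (Theorem V.6).

**Paper Structure -** Section II gives definitions, and Section III states the optimization problem. Section IV develops two tools, which Section V uses for the main results. Section VI works through examples. Sections VII and VIII cover related work and limitations. Complete proofs are in the appendices.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $e_u$ for a standard basis vector, and $\preceq$ for the positive semidefinite order.

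### A. Local Differential Privacy

A mechanism $M$ maps $u\in[b]$ to a random output $y$ in a finite set. Put $M_y=(M(y|u))_{u\in[b]}$, and discard outputs with $M_y=0$. The mechanism is $\varepsilon$-LDP if $M(y|u)\le e^\varepsilon M(y|v)$ for all $y,u,v$. Throughout, $\varepsilon>0$.

### B. Privacy Leakages in Correlated Attributes

Let $X\in[a]$ be the protected attribute and $\hat X\in[b]$ the released one. Their *table* consists of the vectors $G_x=P(\hat X=\cdot\mid X=x)$. Following [1], [2],

$$\operatorname{CPL}(M)=\max_{y,x,x'}\ln\frac{\langle M_y,G_x\rangle}{\langle M_y,G_{x'}\rangle}.$$

If $X_1,\dots,X_n$ are randomized independently into $Y_1,\dots,Y_n$, their *joint CPL* is

$$L=\max_{y_1,\dots,y_n,x,x'}\ln\frac{P(y_1,\dots,y_n\mid X=x)}{P(y_1,\dots,y_n\mid X=x')}.$$

If $X$ is also released with budget $\varepsilon$, its total leakage is at most $\varepsilon+L$.

### C. Optimized Unary Encoding

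Set $\omega=\sinh(\varepsilon/2)$ and $p=1/(e^\varepsilon+1)$. Let $\mu$ be the law of a vector $\xi\in\mathbb R^b$ with independent coordinates, each equal to $e^{\varepsilon/2}$ with probability $p$ and to $-e^{-\varepsilon/2}$ otherwise. Then

$$\mathbb E\xi_u=0,\qquad \mathbb E\xi_u^2=1,\qquad \mathbb E\xi_u^3=2\omega,\qquad 1+\omega\xi_u\in\Big\{\tfrac{1+e^{-\varepsilon}}2,\tfrac{1+e^{\varepsilon}}2\Big\}. \tag{1}$$

On input $u$, OUE reports $\xi$ with probability $\mu(\xi)(1+\omega\xi_u)$. By (1), it is $\varepsilon$-LDP, and the estimator $\xi/\omega$ has mean $e_u$ and covariance

$$\Gamma_u=\omega^{-2}I+e_ue_u^{\top}.$$

These calculations involve at most three coordinates at a time. They remain valid if $\mu$ is replaced by any law with the same three-coordinate marginals.

## III. Motivation

### A. Updated Optimization Problem

A mechanism that ignores its input leaks nothing, so we need an accuracy constraint.

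**Definition III.1.** For $c\ge1$, a mechanism is *$c$-accurate* if some estimator $\hat f(y)\in\mathbb R^b$ satisfies

$$\mathbb E[\hat f\mid u]=e_u,\qquad \operatorname{Cov}(\hat f\mid u)\preceq c\,\Gamma_u\qquad\text{for all }u\in[b].$$

Let $\operatorname{CPL}_{\min}(\varepsilon,c)$ be the infimum of $\operatorname{CPL}(M)$ over all $c$-accurate $\varepsilon$-LDP mechanisms.

Thus every linear query, on every dataset, must have at most $c$ times its variance under OUE. This includes queries aligned with the protected attribute, such as the population of the sensitive region.

### B. Our Approach

By [2], $\operatorname{CPL}^\star$ is attained by an output that gives weight $e^\varepsilon$ to some subset of $[b]$ and weight $1$ to the rest. OUE has an output for every subset, so its leakage equals $\operatorname{CPL}^\star$. In particular,

$$\operatorname{CPL}^\star\ge\ln\big(1+(1-e^{-\varepsilon})\phi\big),\qquad \phi=\tfrac12\max_{x,x'}\|G_x-G_{x'}\|_1. \tag{2}$$

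Yet the standard deviation of $\langle\xi,G_x-G_{x'}\rangle$ is only $|G_x-G_{x'}|$. We first remove the tails of these variables without changing the covariance. To reach the optimal constant, we then replace the noise in these directions altogether.

## IV. Methodology

### A. What Accuracy Forces

The following form of the Cramér–Rao inequality says that an accurate mechanism must respond to every direction.

**Lemma IV.1.** *Let $M$ be $\varepsilon$-LDP and $c$-accurate. Draw its input from a distribution $\pi$, let $Y$ be its output, and put $S=M_Y/\langle M_Y,\pi\rangle$. Then*

$$\mathbb E\,SS^\top\succeq I/W,\qquad W=c\,(\omega^{-2}+2\|\pi\|_\infty).$$

Appendix A contains the proof.

### B. Removing Outputs Without Losing Accuracy

Put $p_0=(p/9)^3/8$ and $B=\lceil3b^3/p_0\rceil$. A *filter* is a set $\mathcal F$ of noise vectors with $\mu(\mathcal F)\ge1-p_0$.

**Algorithm 1: Codebook mechanism with filter $\mathcal F$.**

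1. Draw a list of $B$ vectors independently from $\mu(\cdot\mid\mathcal F)$.
2. By linear programming, find a probability law $\nu$ on the list with $\mathbb E_\nu\prod_{u\in U}\xi_u=0$ for every set $U$ of one, two or three coordinates. If there is none, return to step 1.
3. Publish the codebook $\nu$. On input $u$, report $\xi$ with probability $\nu(\xi)(1+\omega\xi_u)$.

Steps 1 and 2 are run once for the whole population.

**Lemma IV.2.** *Each round succeeds with probability at least $1/2$. The resulting mechanism is always $\varepsilon$-LDP, and $\xi/\omega$ has mean $e_u$ and covariance exactly $\Gamma_u$. The law of each entry of the accepted list has density at most $3$ with respect to $\mu$.*

*Proof sketch.* A nonzero centered cubic polynomial is positive with probability at least $2p_0$, so the filter cannot remove its positive set. Hence no hyperplane separates the required moments from those available inside the filter. Appendix B gives the full proof.

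## V. Dependency Radius

### A. Definition of the Dependency Radius

In Sections V-A and V-B, assume that the $G_x$ are not all equal. Let

$$D=\operatorname{conv}\{G_x-G_{x'}:x,x'\in[a]\},\qquad \operatorname{osc}(z)=\max_{d\in D}\langle z,d\rangle.$$

Let $H$ be the span of $D$, let $r=\dim H$, and let $\Pi$ be the orthogonal projection onto $H$.

**Definition V.1.** The *dependency radius* $\rho$ is the largest Frobenius norm of a linear map $T:H\to H$ that sends the unit ball into $D$.

Equivalently, $\rho^2$ is the largest sum of squared semi-axes of a centered ellipsoid inside $D$. For a binary protected attribute, $\rho=|G_1-G_2|$.

**Lemma V.2.** *If a random vector $Z$ satisfies $\mathbb E\langle Z,d\rangle^2\ge|d|^2$ for all $d\in H$, then $\sup\operatorname{osc}(Z)\ge\rho$. Equality holds for some symmetric $Z\in H$ that takes at most $2b^2$ values.*

Let $R$ be the radius of the smallest Euclidean ball containing $G_1,\dots,G_a$. It can be computed by convex programming.

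**Proposition V.3.** *We have $\rho\ge2R$. If the $G_x$ are affinely independent, then also $\rho\le\sqrt{2\pi}\,R$.*

In the affinely independent case, $R$ therefore determines $\rho$ within a factor $\sqrt{\pi/2}<1.26$. Both statements are proved in Appendix C.

### B. Estimating the Least CPL

Let $\kappa=\max_{x,u}G_x(u)$.

**Theorem V.4 (All tables).** *For every table, $\varepsilon>0$ and $c\ge1$,*

$$\ln\Big(1+\frac{\rho}{\sqrt{c(\omega^{-2}+2\kappa)}}\Big)\le\operatorname{CPL}_{\min}(\varepsilon,c)\le2R\sinh(\varepsilon)\sqrt{2\ln(2a/p_0)}.$$

*The upper bound is met by a mechanism with exactly the covariance of OUE.*

Appendix D contains the proof. For $\varepsilon\le1$ and fixed $c$, the least CPL thus lies between constant multiples of $\varepsilon R$ and $\varepsilon R\sqrt{\ln a}$.

For the sharp result, let $s$ be the radius of the largest centered ball of $H$ inside $D$, and put

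$$\chi=\kappa\rho/s^2.$$

We call a table *diffuse* when $\chi$ is small. For $a=2$, we have $\chi=\kappa/|G_1-G_2|$.

**Algorithm 2: Projected mechanism.**

1. Take $Z$ from Lemma V.2. Put $h=\max_u|\Pi e_u|$ and $\theta=\sqrt{(1+6h\omega^2)/c}$.
2. Build a codebook by Algorithm 1 with the filter $\{|\Pi\xi|^2\le2r/p_0,\ \langle\xi,G_1\rangle^2\le2\kappa/p_0\}$.
3. Let $\nu$ be the law of $(\xi,Z)$, where $\xi$ follows the codebook independently of $Z$. Define
$$\zeta=\theta\omega\,(\xi-\Pi\xi+Z).$$
4. On input $u$, report $(\xi,Z)$ with probability $\nu(\xi,Z)(1+\zeta_u)$.

**Theorem V.5 (Sharp constant).** *For every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, with the following property. If $c>1$ and $K\chi\le1-1/c$, then*

$$(1-K\chi)\frac{\omega\rho}{\sqrt c}\le\operatorname{CPL}_{\min}(\varepsilon,c)\le(1+K\chi)\frac{\omega\rho}{\sqrt c}.$$

*Algorithm 2 meets the upper bound.*

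*Proof sketch.* Only the component of $\zeta$ in $H$ distinguishes values of $X$, and that component is $\theta\omega Z$. Replacing $\Pi\xi$ by $Z$ changes each coordinate by $O(\chi)$, so a slight contraction restores LDP. Appendix E gives the full proof.

As $\chi\to0$, the theorem allows $c\to1$. The optimal leakage is then reached with a vanishing relative increase in variance.

### C. Releasing Many Attributes

Let $X_1,\dots,X_n$ have alphabets of size at most $b$. For $J\subseteq[n]$, let $G_x^J$ be the law of $(X_i)_{i\in J}$ given $X=x$, viewed as a vector. We say that the joint law has *spread $m$* if

$$|G_x^J|^2\le m^{-|J|}\qquad\text{for all }x\text{ and }J.$$

By the chain rule, this holds if no value of any $X_i$ has probability above $1/m$ given $X$ and the other attributes. Conditional independence is not required.

**Theorem V.6 (Joint leakage).** *Suppose the law has spread $m$. Release each $X_i$ by a mechanism $M_i$ from Algorithm 1 or Theorem V.5, using independent codebooks. Let $A$ bound the lengths of all vectors $Z$ used, with $A=0$ if there are none. For $\eta\in(0,1)$, put*

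$$\ell=A^2+\ln\frac{12anBb^2}{\eta},\qquad \lambda=C_0\,n\sinh(\varepsilon)\sqrt{\ell/m},$$

*where $C_0$ is an absolute constant. If $\lambda\le1/4$, then with probability at least $1-\eta$ over the codebooks,*

$$L\le\min\Big\{3\lambda,\ \sum_{i=1}^n\operatorname{CPL}(M_i)+10\lambda^2\Big\}.$$

*Proof sketch.* We expand the joint likelihood over subsets of attributes. The terms involving $k$ attributes total at most $\lambda^k$, simultaneously for all outputs. Appendix F gives the full proof.

The parameter $\eta$ concerns only the initial choice of codebooks. Once that choice is good, the bound holds for every report, even against an adversary who knows the codebooks.

**Theorem V.7 (Matching lower bound).** *There are absolute constants $c_0,m_0>0$ with the following property. For all $m\ge m_0$ and $n\ge1$, some law of spread $m$, with $a\le m$ and $b\le18m$, satisfies*

$$L\ge c_0\,\varepsilon n\sqrt{\frac{\ln m}{cm}}$$

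*for all $\varepsilon\le1$, all $c\ge1$, and all $c$-accurate $\varepsilon$-LDP mechanisms $M_1,\dots,M_n$.*

*Proof sketch.* An accurate mechanism has many outputs in substantially different directions. We choose the table so that half of its opposite pairs of rows are unusually well distinguished by one of these outputs, whatever the mechanism. Appendix G gives the full proof.

Fix $c$ and $\eta$, and take $\varepsilon\le1$ and $a,b,n\le m^{O(1)}$. In the range $\lambda\le1/4$, the two theorems then match up to constants. The case $n=1$ also shows that the factor $\sqrt{\ln a}$ in Theorem V.4 cannot be removed, since that table has $R\le m^{-1/2}$.

### D. Distribution Uncertainty

With the trivial filter, Algorithm 1 does not use the table. Theorem V.6 therefore applies to an unknown distribution, provided it is fixed independently of the codebooks. No accurate mechanism can give a comparable guarantee for *all* tables in an entrywise uncertainty set of the kind used in [1].

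**Proposition V.8.** *Let $a=2$, $b\ge2$ and $0<\Delta\le1$. For every $c$-accurate $\varepsilon$-LDP mechanism, some table with all entries in $[(1-\Delta)/b,(1+\Delta)/b]$ has*

$$\operatorname{CPL}(M)\ge\ln\Big(1+\frac{\Delta}{4c(\omega^{-2}+2)(e^\varepsilon-1)}\Big).$$

Appendix H contains the proof.

## VI. Evaluation

We evaluate the results analytically on three families, with $\varepsilon$, $c>1$ and $\eta$ fixed and $b\to\infty$.

### A. Deterministic Dependence

In the motivating example, $\rho=s=2/\sqrt b$ and $\kappa=2/b$, so $\chi=1/\sqrt b$. Theorem V.5 gives $\operatorname{CPL}_{\min}\sim2\omega/\sqrt{cb}$. OUE reaches this leakage only at the budget $\varepsilon'\sim2\omega/\sqrt{cb}$, where its variance per coordinate is asymptotic to $cb/\omega^2$.

### B. Binned Continuous Attributes

Let an attribute on $[0,1]$ have bounded conditional densities $g_1,\dots,g_a$, not all equal, and cut it into $b$ equal bins. Averaging over bins converges to the identity on the finite-dimensional span of the $g_x$ in $L^2[0,1]$. Hence $\sqrt b\,\rho$ and $\sqrt b\,s$ converge to their positive $L^2$ counterparts, $\rho_\infty$ and $s_\infty$.

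Since $\kappa=O(1/b)$, we get $\chi=O(b^{-1/2})$ and $\operatorname{CPL}_{\min}\sim\omega\rho_\infty/\sqrt{cb}$. By (2), $\operatorname{CPL}^\star$ stays bounded away from zero.

### C. Dependence Invisible to Pairs

Let $b$ be even, let $X_1,X_2$ be independent and uniform on $[b]$, and let $X$ be the parity of their sum. Every pairwise CPL is zero.

Under OUE, suppose both reports mark exactly the even symbols. The likelihood ratio for $X$ is then $(e^{2\varepsilon}+1)/(2e^\varepsilon)=\cosh\varepsilon$. Thus the pairwise sum in [1, Eq. (3)] is not a valid bound here. This law has spread $b/\sqrt2$, so Theorem V.6 gives $L=O(\ln b/b)$ for the codebook mechanism.

**Table I. Leakage at the same budget $\varepsilon$.**

| Setting | OUE | Our mechanisms | Variance relative to OUE |
|---|---|---|---|
| Deterministic | $\varepsilon$ | $\sim2\omega/\sqrt{cb}$, optimal | at most $c$ |
| Binned | $\Theta(1)$ | $\sim\omega\rho_\infty/\sqrt{cb}$, optimal | at most $c$ |
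| Parity, joint CPL | $\ge\ln\cosh\varepsilon$ | $O(\ln b/b)$ | $1$ |

## VII. Related Work

### A. CPL Computation and Calibration

The closest studies are [1], [2]. Study [2] also evaluates CPL for a given mechanism and observes empirically that five standard protocols differ in leakage and utility. Study [3] maximizes mutual information under this kind of constraint, and its Lemma 3 bounds CPL by $\ln(1+(e^\varepsilon-1)\phi)$. Study [4] designs estimators under coordinate-wise Bayesian privacy, again using total variation.

The mechanism-independent bounds in these studies all equal $\varepsilon$ on our motivating example. To our knowledge, the least CPL at a prescribed frequency-estimation accuracy has not been characterized before.

### B. Frequency Estimation

OUE is from [5], and optimal estimation error is studied in [6], [7]. Feldman and Talwar [8] replace the noise in unary encoding by pairwise independent noise to save communication. We borrow the idea that limited independence preserves accuracy, and use the remaining freedom to reduce leakage. Fisher information bounds under LDP are developed in [9].

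### C. Mathematical Tools

Matching moments by reweighting a random sample, with hypercontractivity guaranteeing success, is a method of [10]–[12]. Lemma IV.2 applies it inside a filter. The role of collision probability is familiar from the leftover hash lemma [14]. Proposition V.3 uses Gaussian sign rounding, as in [15]. Appendix G uses the greedy selection of Dvoretzky and Rogers [16].

## VIII. Conclusion

For diffuse attributes, almost all of the worst-case CPL can be removed by choosing the mechanism. The dependency radius gives the part that accuracy makes unavoidable. With random codebooks, dependence beyond pairs contributes only a second-order term.

**Limitations and Future Work -** The sharp constant requires a diffuse table. For small alphabets there may be no saving at all. Our codebooks have polynomial size for fixed $\varepsilon$, but the constants are large, and we have not implemented them. We also do not claim that the optimal $Z$ can be computed efficiently when $a$ is large. Small explicit codebooks would be a useful next step.

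## References

[1] S. Jayawardana, S. Ulukus, M. Ding, and K. Thilakarathna, "Dependency Triad: A metric to quantify the dependencies between attributes for local differential privacy," arXiv:2608.03737, 2026.

[2] S. Jayawardana, S. Ulukus, M. Ding, and K. Thilakarathna, "The hidden cost of correlation: Rethinking privacy leakage in local differential privacy," arXiv:2508.12539, 2025.

[3] M. Lopuhaä-Zwakenberg and J. Goseling, "The privacy-utility tradeoff of robust local differential privacy," arXiv:2101.09139, 2021.

[4] M. Aliakbarpour, S. Chaudhuri, T. A. Courtade, A. Fallah, and M. I. Jordan, "Enhancing feature-specific data protection via Bayesian coordinate differential privacy," arXiv:2410.18404, 2024.

[5] T. Wang, J. Blocki, N. Li, and S. Jha, "Locally differentially private protocols for frequency estimation," *USENIX Security*, 2017.

[6] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

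[7] M. Pan, "Strict optimality of frequency and distribution estimation under local differential privacy," arXiv:2603.11523, 2026.

[8] V. Feldman and K. Talwar, "Lossless compression of efficient private local randomizers," *ICML*, 2021.

[9] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," arXiv:2005.10783, 2020.

[10] P. Austrin and J. Håstad, "Randomly supported independence and resistance," *SIAM J. Comput.*, vol. 40, 2011.

[11] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Relat. Fields*, vol. 185, 2023.

[12] S. Hayakawa, H. Oberhauser, and T. Lyons, "Hypercontractivity meets random convex hulls: Analysis of randomized multivariate cubatures," arXiv:2210.05787, 2022.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

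[14] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," *STOC*, 1989.

[15] R. E. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, vol. 19, 1974.

[16] A. Dvoretzky and C. A. Rogers, "Absolute and unconditional convergence in normed linear spaces," *Proc. Natl. Acad. Sci. USA*, vol. 36, 1950.

[17] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

## Appendix A. Proof of Lemma IV.1

LDP ensures $\langle M_y,\pi\rangle>0$. Unbiasedness gives $\mathbb E\,S\hat f^\top=\sum_yM_y\hat f(y)^\top=I$. Accuracy gives

$$\mathbb E\hat f\hat f^\top\preceq\sum_u\pi_u(c\Gamma_u+e_ue_u^\top)=c\omega^{-2}I+(c+1)\operatorname{diag}(\pi)\preceq WI.$$

For any $w$, Cauchy–Schwarz now yields

$$|w|^4=\big(\mathbb E\langle w,S\rangle\langle w,\hat f\rangle\big)^2\le W|w|^2\,\mathbb E\langle w,S\rangle^2.\qquad\blacksquare$$

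## Appendix B. Proof of Lemma IV.2

We use two published results.

- **Hypercontractivity** [13, Theorem 10.21]. On a finite product space whose coordinate outcomes all have probability at least $p$, a function $f$ of degree at most three satisfies $\mathbb Ef^4\le(9/p)^3(\mathbb Ef^2)^2$.
- **Random convex hulls** [11], restated as [12, Theorem 2]. Suppose a law on $\mathbb R^d$ gives mass at least $p_0$ to every closed halfspace whose boundary contains the origin. Then the convex hull of $\lceil3d/p_0\rceil$ independent samples contains the origin with probability at least $1/2$.

Let $\Phi(\xi)$ list the monomials in step 2. There are at most $b^3$ of them, and they are centered and orthonormal under $\mu$.

For a unit vector $w$, put $f=\langle w,\Phi\rangle$. Hölder's inequality gives $1\le(\mathbb E|f|)^2\,\mathbb Ef^4$. Also, $\mathbb E|f|=2\mathbb Ef_+\le2\mu(f>0)^{1/2}$. Therefore $\mu(f>0)\ge(p/9)^3/4=2p_0$, and so $\mu(f>0\mid\mathcal F)\ge p_0$. The convex hull result shows that each round succeeds with probability at least $1/2$.

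Each coordinate takes two values, so the monomials together with the constant span all functions of any three coordinates. Hence $\nu$ and $\mu$ have the same three-coordinate marginals, and Section II-C applies.

Finally, conditioning on the filter and on success multiplies densities by at most $2/(1-p_0)\le3$. ∎

## Appendix C. Proofs of Lemma V.2 and Proposition V.3

**Lemma V.2.** By comparing support functions, $T$ sends the unit ball into $D$ exactly when $|T^\top z|\le\operatorname{osc}(z)$ for all $z\in H$. For such a $T$ and any $Z$ as in the lemma,

$$\|T\|_F^2\le\mathbb E|T^\top\Pi Z|^2\le\sup\operatorname{osc}(Z)^2.$$

This proves the inequality.

For equality, let $\nu$ range over laws on the compact set $D^\circ=\{z\in H:\operatorname{osc}(z)\le1\}$. Let $P$ range over positive semidefinite operators on $H$ of trace one. The minimax theorem gives

$$\max_\nu\min_P\mathbb E_\nu z^\top Pz=\min_P\max_{z\in D^\circ}z^\top Pz=:v>0.$$

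For a minimizing $P$, the map $T=(P/v)^{1/2}$ sends the unit ball into $D$, so $1/v\le\rho^2$. A maximizing $\nu$ therefore has second moment at least $\rho^{-2}\Pi$.

By Carathéodory's theorem, the same second moment is attained on at most $r(r+1)/2+1\le b^2$ points. Multiplying by $\rho$ and by an independent random sign gives $Z$. ∎

**Proposition V.3.** The center of the smallest enclosing ball is a convex combination $G_0=\sum_xq_xG_x$ of points at distance exactly $R$ from it. Take $Z$ attaining equality in Lemma V.2. The numbers $\langle Z,G_x\rangle$ lie in an interval of length $\rho$, so their variance under the weights $q_x$ is at most $\rho^2/4$. Thus

$$R^2\le\mathbb E\sum_xq_x\langle Z,G_x-G_0\rangle^2\le\rho^2/4.$$

For the upper bound, let $g$ be standard Gaussian in $H$. Put $v_x=G_x-G_0$ and $t_x=\sqrt{\pi/2}\,|v_x|\operatorname{sign}\langle g,v_x\rangle$, so that $\mathbb E[t_xg]=v_x$.

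By affine independence, there is a unique $Z\in H$ with $\langle Z,G_x-G_1\rangle=t_x-t_1$ for all $x$. It satisfies $\operatorname{osc}(Z)\le\sqrt{2\pi}R$. By linearity, $\mathbb E[\langle Z,d\rangle\langle g,d\rangle]=|d|^2$ for all $d\in H$. Cauchy–Schwarz gives $\mathbb E\langle Z,d\rangle^2\ge|d|^2$, and Lemma V.2 finishes the proof. ∎

## Appendix D. Proof of Theorem V.4

**Lower bound.** Apply Lemma IV.1 with $\pi=G_1$. Since $\langle S,G_1\rangle=1$, the smallest of the numbers $\langle S,G_x\rangle$ is at most $1$. Their ratios are at most $e^{\operatorname{CPL}(M)}$, so $\operatorname{osc}(S)\le e^{\operatorname{CPL}(M)}-1$. Lemma V.2, applied to $\sqrt W S$, gives $e^{\operatorname{CPL}(M)}-1\ge\rho/\sqrt W$.

**Upper bound.** Let $G_0$ be the center of the smallest enclosing ball. Each $\xi_u$ ranges over an interval of length $2\cosh(\varepsilon/2)$. By Hoeffding's inequality and a union bound,

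$$\mathcal F=\Big\{\xi:\max_x|\langle\xi,G_x-G_0\rangle|\le R\cosh(\varepsilon/2)\sqrt{2\ln(2a/p_0)}\Big\}$$

is a filter. Use it in Algorithm 1. By (1), $1+\omega\langle\xi,G_{x'}\rangle\ge1/2$. Hence every output satisfies

$$\ln\frac{1+\omega\langle\xi,G_x\rangle}{1+\omega\langle\xi,G_{x'}\rangle}\le2\omega|\langle\xi,G_x-G_{x'}\rangle|\le2R\sinh(\varepsilon)\sqrt{2\ln(2a/p_0)}.\qquad\blacksquare$$

## Appendix E. Proof of Theorem V.5

Implied constants depend only on $\varepsilon$, and $K$ is chosen last. The hypothesis gives $\chi\le1/K$.

**Geometric estimates.** The inscribed ball gives $\rho\ge s\sqrt r$. Every $d\in D$ has $\|d\|_\infty\le\kappa$ and $|d|^2\le2\kappa$. Applying this to the inscribed ball gives $h\le\kappa/s$ and $s^2\le2\kappa$. Also, $s|Z|\le\operatorname{osc}(Z)\le\rho$. Together these imply

$$h\sqrt r\le\chi,\qquad h|Z|\le\chi,\qquad \kappa\le2\chi^2,\qquad \rho\le2\chi. \tag{3}$$

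**Lower bound.** Combine Theorem V.4, the last two estimates in (3), and $\ln(1+t)\ge t-t^2/2$.

**Privacy.** Under $\mu$, we have $\mathbb E|\Pi\xi|^2=r$ and $\mathbb E\langle\xi,G_1\rangle^2\le\kappa$. By Markov's inequality, the set in step 2 is a filter. On it, (3) gives

$$\|Z-\Pi\xi\|_\infty\le h(|Z|+|\Pi\xi|)\le\tau:=(1+\sqrt{2/p_0})\chi.$$

The hypothesis gives $1-\theta^2\ge(K-6\omega^2)\chi$. For large $K$, it follows that $\theta<1$ and $\tau\le(1-\theta)e^{-\varepsilon/2}$. Therefore $\zeta_u/\omega\in[-e^{-\varepsilon/2},e^{\varepsilon/2}]$.

Thus $1+\zeta_u$ lies between the two values in (1), whose ratio is $e^\varepsilon$. Since $\mathbb E_\nu\zeta=0$, Algorithm 2 defines an $\varepsilon$-LDP mechanism.

**Accuracy.** Put $Q=I-\Pi$ and $\Sigma=\mathbb EZZ^\top$. The pseudoinverse satisfies $\Sigma^+\preceq\Pi$. Define

$$\hat f=(\theta\omega)^{-1}(Q\xi+\Sigma^+Z).$$

Its mean on input $u$ is $\mathbb E_\nu(1+\zeta_u)\hat f=(Q+\Pi)e_u=e_u$.

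Fix a unit vector $w$ and expand $\mathbb E_\nu(1+\zeta_u)\langle w,\hat f\rangle^2$. Every cubic term containing $Z$ vanishes, because $Z$ is symmetric and independent of the centered vector $\xi$. By (1) and three-wise independence, what remains is

$$\frac{|Qw|^2+w^\top\Sigma^+w}{\theta^2\omega^2}+\frac2\theta\sum_vQ_{uv}(Qw)_v^2.$$

The first numerator is at most $1$. Since $|(Qw)_u-w_u|\le h$ and $|\Pi_{uv}|\le h^2\le h$, the sum is at most $w_u^2+3h$. Subtract the squared mean $w_u^2$, and use $\theta\le1$ and $2/\theta-1\le\theta^{-2}$. This gives

$$\operatorname{Var}(\langle w,\hat f\rangle\mid u)\le\frac{\omega^{-2}+6h+w_u^2}{\theta^2}\le\frac{1+6h\omega^2}{\theta^2}\,w^\top\Gamma_uw=c\,w^\top\Gamma_uw.$$

**Leakage.** For every output,

$$\langle\zeta,G_x-G_{x'}\rangle=\theta\omega\langle Z,G_x-G_{x'}\rangle\le\theta\omega\rho.$$

The filter and (3) give $|\langle\zeta,G_1\rangle|\le\omega(\sqrt{2\kappa/p_0}+\tau)=O(\chi)$. Since $\rho\le2\chi$, we have $\langle\zeta,G_{x'}\rangle=O(\chi)$ for every $x'$. Hence

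$$\operatorname{CPL}(M)\le\frac{\theta\omega\rho}{1-O(\chi)}\le(1+O(\chi))\frac{\omega\rho}{\sqrt c}.$$

Taking $K$ large enough completes the proof. ∎

## Appendix F. Proof of Theorem V.6

Each mechanism has the form $M_i(y_i|u)=\nu_i(y_i)(1+\zeta_i(u))$, where $\zeta_i=\theta_i\omega(Q_i\xi_i+z_i)$. Here $\theta_i\le1$, the matrix $Q_i$ is an orthogonal projection, and $z_i$ ranges over at most $2b^2$ fixed vectors of length at most $A$. For Algorithm 1, take $\theta_i=1$, $Q_i=I$ and $z_i=0$. Then

$$F_x:=\frac{P(y_1,\dots,y_n\mid x)}{\prod_i\nu_i(y_i)}=1+\sum_{J\ne\emptyset}T_J,\qquad T_J=\Big\langle\bigotimes_{i\in J}\zeta_i,\ G_x^J\Big\rangle.$$

**One term.** Fix $x$, a set $J$ of size $k$, and the vectors $z_i$. For now, draw the $\xi_i$ independently from $\mu$. Put $q=k\ell\ge\max\{2,A^2\}$. Hoeffding's inequality gives an absolute constant $C_1$ such that

$$\|\langle\zeta_i,w\rangle\|_{L^q}\le\Lambda|w|\quad\text{for all }w,\qquad \Lambda=C_1\sinh(\varepsilon)\sqrt q.$$

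Choose $i\in J$ and write $T_J=\sum_u\zeta_i(u)V_u$, where $V_u$ pairs the other factors with the $u$th slice of $G_x^J$. Conditioning on those factors and applying Minkowski's inequality gives

$$\|T_J\|_{L^q}^2\le\Lambda^2\Big\|\sum_uV_u^2\Big\|_{L^{q/2}}\le\Lambda^2\sum_u\|V_u\|_{L^q}^2.$$

By induction, $\|T_J\|_{L^q}\le\Lambda^k|G_x^J|\le(\Lambda/\sqrt m)^k$. By Markov's inequality, the bound

$$|T_J|\le e\big(C_1\sinh(\varepsilon)\sqrt{k\ell/m}\big)^k \tag{4}$$

fails with probability at most $e^{-k\ell}$.

**All terms.** By Lemma IV.2, replacing each $\xi_i$ by a specified entry of its accepted list multiplies this probability by at most $3^k$. Take a union bound over $x$, $J$, the list entries and the $z_i$. Then (4) fails somewhere with probability at most

$$\sum_{k\ge1}a(6nBb^2)^ke^{-k\ell}\le\sum_{k\ge1}(\eta/2)^k\le\eta.$$

Otherwise, use $\binom nk\le(en/k)^k$ and set $C_0=e^2C_1$. We obtain $\sum_{|J|=k}|T_J|\le\lambda^k$ for every $k$, every $x$ and every output.

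**Conclusion.** We have $|F_x-1|\le\lambda/(1-\lambda)\le4\lambda/3$. Hence $L\le-\ln(1-2\lambda)\le3\lambda$.

Also, $|F_x-1-\sum_iT_{\{i\}}|\le4\lambda^2/3$ and $\sum_iT_{\{i\}}^2\le\lambda^2$. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$,

$$\Big|\ln F_x-\sum_i\ln(1+T_{\{i\}})\Big|\le\Big(\frac{16}9+\frac43+1\Big)\lambda^2\le5\lambda^2.$$

Finally, $1+T_{\{i\}}=P(y_i|x)/\nu_i(y_i)$. Subtracting the estimates for $x$ and $x'$ gives the second bound. ∎

## Appendix G. Proof of Theorem V.7

Put $k=\lfloor m^{1/4}\rfloor$, $N=k^3$ and $t=\lceil8m/k\rceil$, so that $8m\le kt\le9m$.

**Choosing directions.** Let $\mathcal A$ be the class of intersections of at most $k$ halfspaces in $\mathbb R^k$. It cuts out at most $(N+1)^{k(k+1)}$ subsets of any $N$ points. Draw independent standard Gaussian vectors $g^1,\dots,g^N\in\mathbb R^k$.

By the Vapnik–Chervonenkis inequality [17, Theorem 12.5], the probability that their empirical measure differs from Gaussian measure by more than $1/4$ on some set in $\mathcal A$ is at most $8(N+1)^{k(k+1)}e^{-N/512}$. This tends to zero. Each vector also satisfies

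$$k/2\le\|g\|_1\le k,\qquad |g|^2\le2k$$

with probability $1-e^{-\Omega(k)}$. For large $m$, fix a sample with all these properties.

**The distribution.** Let $X$ be uniform on the $2N\le m$ vectors $\pm g^1,\dots,\pm g^N$. Given $X=g$, draw $X_1,\dots,X_n$ independently from

$$G_g(j,\sigma,l)=\frac{(\sigma g_j)_+}{t\|g\|_1},\qquad (j,\sigma,l)\in[k]\times\{\pm1\}\times[t].$$

The alphabet has size $2kt\le18m$. Since $|G_g|^2\le8/(kt)\le1/m$, the law has spread $m$. With the isometry $(Ug)(j,\sigma,l)=\sigma g_j/\sqrt{2t}$, we have

$$G_g-G_{-g}=\sqrt{2/t}\;Ug/\|g\|_1. \tag{5}$$

**One mechanism.** Apply Lemma IV.1 to $M_i$ with uniform $\pi$, and put $W_0=6c/\varepsilon^2\ge W$. The vector $z=\sqrt{W_0}\,U^\top S$ satisfies $\mathbb Ezz^\top\succeq I_k$. Its mean squared distance from any subspace of dimension at most $k/2$ is therefore at least $k/2$. So we can choose values $z_1,\dots,z_{\lfloor k/2\rfloor}$ of $z$, each at distance at least $\sqrt{k/2}$ from the span of its predecessors.

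For a standard Gaussian $g$, the variable $\langle z_j,g\rangle$, conditioned on its predecessors, is Gaussian with variance at least $k/2$. A centered interval has the largest Gaussian probability when the mean is zero. Hence the set

$$\Big\{g:\max_j|\langle z_j,g\rangle|\le\sqrt{(k/2)\ln k}\Big\}\in\mathcal A$$

has Gaussian measure at most

$$P\big(|\mathcal N(0,1)|\le\sqrt{\ln k}\big)^{\lfloor k/2\rfloor}=\big(1-k^{-1/2-o(1)}\big)^{\lfloor k/2\rfloor}\le1/4$$

for large $m$. At least half of $g^1,\dots,g^N$ therefore lie outside it. For each such $g$, (5) gives an output with

$$|\langle S,G_g-G_{-g}\rangle|\ge\sqrt{\ln k/(W_0kt)}.$$

By LDP, all entries of $S$ lie in $(0,e]$. At this output, the absolute log-likelihood ratio is thus at least $t_0:=e^{-1}\sqrt{\ln k/(W_0kt)}$.

**All mechanisms.** Put

$$L_i(g)=\max_y\ln\frac{P(Y_i=y\mid X=g)}{P(Y_i=y\mid X=-g)}\ge0.$$

We have shown that $L_i(g)+L_i(-g)\ge t_0$ for at least $N/2$ of the pairs. Hence $L_i$ averages at least $t_0/4$ over the alphabet of $X$. By conditional independence,

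$$L\ge\max_g\sum_iL_i(g)\ge nt_0/4\ge c_0\,\varepsilon n\sqrt{\ln m/(cm)}.\qquad\blacksquare$$

## Appendix H. Proof of Proposition V.8

Apply Lemma IV.1 with uniform $\pi$, so that $W\le c(\omega^{-2}+2)$. The vector $S-\mathbf 1$ is the projection of $S$ onto $\mathbf 1^\perp$. Hence $\mathbb E|S-\mathbf 1|^2\ge(b-1)/W\ge b/(2W)$.

LDP gives $\|S-\mathbf 1\|_\infty\le e^\varepsilon-1$. Some output therefore has

$$\|S-\mathbf 1\|_1\ge\frac b{2W(e^\varepsilon-1)}.$$

For this output, let $v=\operatorname{sign}(S-\mathbf 1)$, and let $\bar v$ be the mean of its coordinates. Take $G_1=\mathbf 1/b$ and $G_2=G_1+\Delta(v-\bar v\mathbf 1)/(2b)$. Both are probability vectors with entries in the required interval, and

$$\frac{\langle S,G_2\rangle}{\langle S,G_1\rangle}=1+\frac{\Delta\|S-\mathbf 1\|_1}{2b}\ge1+\frac{\Delta}{4W(e^\varepsilon-1)}.\qquad\blacksquare$$
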